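# Limits of Scalable Distance-Enhanced Graph Neural Networks: Conditional Near-Quadratic Lower Bounds at Polynomial Order Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance-enhanced graph neural networks (DE-GNNs) gain expressive power by attaching a distance feature to every pair of nodes. The recent SDE-GNN model weights its messages by a polynomial of order $m$ in the entries of a $k$-hop graph filter. It computes the first-order term exactly and compresses the others, so that its running time is linear in the number of edges $e$. In this paper, we show that such a speed-up must lose information, assuming the Strong Exponential Time Hypothesis (SETH). For every $\varepsilon>0$ there is a constant $k$ for which the second-order term cannot be evaluated to high (inverse-polynomial) accuracy in time $O(e^{2-\varepsilon})$. Deciding whether the Generalized Distance Weisfeiler-Lehman test separates two graphs is equally hard, even at maximum degree five. This holds for adjacency-power, eigenspace projection, shortest-path and resistance distances. Under the 3-uniform hyperclique hypothesis, the single choice $m=4$, $k=86$ already rules out time $O(e^{2-\varepsilon})$ for every $\varepsilon>0$. The main tool is a reduction from constraint satisfaction to closed walks in a sparse graph, in which a node stores only about half of the bits of each variable. It also shows that SETH implies the $k$-Cycle Hypothesis.

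## 1 Introduction

Message-passing networks run in time linear in the size of a graph, but they separate no more graphs than the 1-WL test (Xu et al., 2019). DE-GNNs go further by using distances between all pairs of nodes (Li et al., 2020; Ma et al., 2023). Their power is measured by the Generalized Distance Weisfeiler-Lehman (GD-WL) test (Zhang et al., 2023), and their usual implementations take at least quadratic time.

The paper *Towards Scalable Distance-Enhanced Graph Neural Network*, cited below as [SDE], aims to remove this cost. Its layer applies an entrywise polynomial to a graph filter. The first-order term needs only sparse matrix products, and the higher-order terms are replaced by a surrogate built from a Randomized SVD. The paper proves that GD-WL with adjacency powers is at least as expressive as GD-WL with eigenspace projections. That theorem concerns the uncompressed features, and no error bound is given for the surrogate. Could a better algorithm be both fast and faithful?

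The size of the distance matrix does not answer this question. A layer outputs only $n$ numbers per channel, and a test outputs one bit. Indeed, for each fixed number of hops, the second-order term can be computed exactly in subquadratic time (Proposition 1). A lower bound must also allow for fast matrix multiplication and other algebraic methods.

We prove conditional lower bounds that apply to all algorithms. Our contributions are as follows:

- **Cost of one layer.** Under SETH, the best exponent for evaluating a second-order layer to inverse-polynomial accuracy tends to 2 as the number of hops grows. Under the hyperclique hypothesis, it equals 2 for fourth-order layers with 86 hops.

- **Cost of the expressive power.** Under SETH, no algorithm decides GD-WL equivalence in time $O(n^{2-\varepsilon})$ on graphs of maximum degree five, for any of four standard distances. The bound covers every test whose power lies between uncompressed second-order SDE-GNN and GD-WL with all adjacency powers.

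- **Cost of finding cycles.** Under SETH, for every $\varepsilon>0$, cycles of some fixed length cannot be detected in time $O(e^{2-\varepsilon})$. This statement has been used as a separate hypothesis in fine-grained complexity.

## 2 Related Works

Work on DE-GNNs has mainly compared expressive power. Zhang et al. (2023; 2024) and Black et al. (2024) compare distances, Gai et al. (2025) characterize spectral invariants by homomorphism counts, and Flora et al. (2026) study truncated encodings. On the computational side, 1-WL takes near-linear time (Berkholz et al., 2017), while $r$-WL equivalence unconditionally needs deterministic time $n^{\Omega(r)}$ for large fixed $r$ (OpenAI, 2026). Neither result settles GD-WL. Computing the diameter of a sparse graph needs nearly quadratic time under SETH (Roditty & Vassilevska Williams, 2013), but an algorithm that compares two graphs need not compute any distance.

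The closest work concerns cycles in sparse graphs, since a second-order layer counts weighted closed walks. Alon et al. (1997) give subquadratic algorithms for every fixed length. The $k$-Cycle Hypothesis (Ancona et al., 2019) states that the optimal exponents for directed cycles tend to 2. Lincoln et al. (2018) derive such a bound from clique hypotheses for minimum-weight cycles and for combinatorial algorithms. Bringmann & Gorbachev (2025) conditionally classify the patterns with subquadratic listing and minimum-weight algorithms. For unweighted cycle detection by unrestricted algorithms, the best exponents we know of that follow from satisfiability or hyperclique hypotheses approach $3/2$ (Lincoln et al., 2018; Lincoln & Vyas, 2020). We raise this limit to the optimal value 2.

Several of our ingredients are known. The gadget of Lemma 1 is the construction of Behrend (1946) and Ruzsa & Szemerédi (1978), in the form for long cycles used by Alon (2002). The same phenomenon for tensors appears in Strassen (1987) and Vrana & Christandl (2017). Our step is to run many copies of the gadget and advance only a few at a time, which keeps the graph sparse. Our graph pairs use signed double covers (Bilu & Linial, 2006), a twist in the spirit of Cai et al. (1992), and a variant of block encoding (Gilyén et al., 2019).

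Table 1: Time to evaluate one channel of a layer, for fixed $m$ and $k$. The lower bounds apply at inverse-polynomial accuracy. HC is the hyperclique hypothesis.

| Order | Upper bound | Time $O(e^{2-\varepsilon})$ is impossible |
|---|---|---|
| $m=1$ | $O(e)$ | not applicable |
| $m=2$ | $O(e^{2-1/k})$ | for $k\ge k(\varepsilon)$, under SETH or HC |
| $m=3$ | $O(e^2)$ | for $k\ge k(\varepsilon)$, under SETH or HC |
| $m\ge4$ | $O(e^2)$ | for $k\ge86$ and all $\varepsilon>0$, under HC |

## 3 Methodology

Section 3.1 fixes the model and the hypotheses. Section 3.2 turns a constraint satisfaction problem into a product of sparse matrices, and Section 3.3 turns this product into a pair of graphs.

### 3.1 Distance-Aware Layers and Hardness Hypotheses

**Layers.** Unless stated otherwise, graphs are simple and undirected, with $n$ nodes, $e$ edges and no isolated nodes. Write $\tilde A=D^{-1/2}AD^{-1/2}$ and $L=D-A$. The uncompressed layer of [SDE] applies an MLP at every node and then maps each channel $h\in\mathbb R^n$ to

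$$h'=\sum_{j=1}^m\alpha_jM^{\odot j}h,\qquad M=\sum_{i=0}^kw_i\tilde A^i. \tag{1}$$

Here $\odot$ is the entrywise product. We call $m$ the *order* and $k$ the number of *hops*.

**Tests.** GD-WL with distance $d$ starts from a constant coloring and iterates

$$\chi^{r+1}(u)=\mathrm{hash}\big(\{\!\{(\chi^r(v),d(u,v)):v\in V\}\!\}\big),$$

where the hash is injective. It *separates* two graphs if their color multisets differ in some round. We consider the following distances:

- $d^{AP}_k(u,v)=(\tilde A^0_{uv},\dots,\tilde A^k_{uv})$, with $d^{AP}=d^{AP}_n$.
- $d^{EP}(u,v)$, which lists each eigenvalue of $I-\tilde A$ with the $(u,v)$ entry of its eigenspace projection.
- The shortest-path distance $d^{SP}$.
- The resistance distance $R(u,v)=L^\dagger_{uu}+L^\dagger_{vv}-2L^\dagger_{uv}$, on connected graphs.

**Hypotheses.** Algorithms run on a word RAM and may be randomized with bounded error.

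- **SETH** (Impagliazzo & Paturi, 2001). For every $\delta>0$ there is $q\ge3$ such that $q$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\delta)\nu})$.
- **HC** (Lincoln et al., 2018). For all $b\ge4$ and $\delta>0$, a $b$-clique in a 3-uniform hypergraph on $N$ vertices cannot be detected in time $O(N^{b-\delta})$.

### 3.2 From Constraints to Closed Walks

Fix constants $b>q\ge2$. An *instance* has $b$ variables with values in $[N]=\{1,\dots,N\}$. For every $q$-subset $S\subseteq[b]$ it has a table $\phi_S\subseteq[N]^S$ of allowed tuples. Let $\sigma$ be its number of solutions.

**Storing half of a variable.** Each variable occurs in $g=\binom{b-1}{q-1}\ge2$ constraints. For any fixed $\eta>0$, Lemma 1 gives an even $Q=O(N^{1/2+\eta})$ and maps $c_0,\dots,c_g:[N]\to[Q]$, with $c_g=c_0$, such that

$$c_j(z_j)=c_j(z_{j+1})\ \text{ for all }j\in[g]\quad\Longrightarrow\quad z_1=\dots=z_g, \tag{2}$$

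where $z_{g+1}=z_1$. Think of a register whose $j$-th move goes from $c_{j-1}(z)$ to $c_j(z)$ for some label $z$. Its content has only about half as many bits as $z$, but a move reveals all of $z$. By (2), a register that returns to its starting value has used the same label in every move.

**Moving a few registers at a time.** Fix $\ell\ge\binom bq$. Let $S_1,\dots,S_\ell$ list every $q$-subset once, padded with empty sets that carry no constraint. For $i\in S_\tau$, let $j(i,\tau)$ be the number of sets among $S_1,\dots,S_\tau$ that contain $i$. Define a 0/1 matrix $B_\tau$ indexed by $[Q]^b$ by setting $B_\tau(x,y)=1$ exactly when both of the following hold:

1. $x_i=y_i$ for all $i\notin S_\tau$.
2. Some $z\in\phi_{S_\tau}$ satisfies $(x_i,y_i)=\big(c_{j(i,\tau)-1}(z_i),\,c_{j(i,\tau)}(z_i)\big)$ for all $i\in S_\tau$.

Lemma 2 shows that

$$\mathrm{tr}(B_1\cdots B_\ell)=\sigma. \tag{3}$$

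Each row and column of $B_\tau$ has at most $Q^q$ ones. When $b\gg q$, the matrices therefore have about $N^{b/2}$ nonzero entries, the square root of the number of assignments.

For $\ell=2t$, put $M_1=B_1\cdots B_t$ and $M_2=B_{2t}^\top\cdots B_{t+1}^\top$. Then (3) becomes

$$\sum_{x,y}M_1(x,y)M_2(x,y)=\sigma. \tag{4}$$

### 3.3 From Closed Walks to Graph Pairs

GD-WL sees walks of every length, including walks that reverse direction many times. To make these uninformative, we replace each factor by scaled orthogonal matrices.

Let $W$ be even and let $\Delta\ge2$ be a power of two. Suppose that $M_1,M_2$ satisfy (4), and that each is a product of $t$ matrices of order $W$ with 0/1 entries and at most $\Delta$ ones per row and column.

**Two strands.** For $a=1,2$, Lemma 3 gives $\{0,\pm1\}$-matrices $Y^a_1,\dots,Y^a_{2t}$ of order $W'=2t\Delta W$. Each is $\sqrt\Delta$ times an orthogonal matrix, and their product has $M_a$ as its top-left block.

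Take two copies of $[W']$, called *strands*. Pair each index $x\in[W]$ of strand 1 with the same index of strand 2, in this order. Call these the *terminal pairs*, and call their first members *marked*. Pair the remaining indices within their own strands. Let $K$ act as $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ on every pair. With $k=2t+2$, define

$$O_1=K,\qquad O_{j+1}=Y^1_j\oplus Y^2_j\quad(1\le j\le2t),\qquad O_k=(I\oplus\pm I)K. \tag{5}$$

Thus $O_jO_j^\top=\Delta_jI$, where $\Delta_1=\Delta_k=2$ and $\Delta_j=\Delta$ otherwise.

**The graphs.** The two signs in (5) give graphs $G^+$ and $G^-$ on the same node set.

1. Level $j\in\{0,\dots,k\}$ has two *twin* nodes $(j,x,+1)$ and $(j,x,-1)$ for each of the $2W'$ indices $x$.
2. Join $(j-1,x,s)$ to $(j,y,s')$ when $O_j(x,y)=ss'$.
3. For each pair of twins in level $0$ or $k$, add a *cap* adjacent to both. If their index is marked, attach a *leaf* to the cap.
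4. Join the caps of level 0 in a path.

Every node has a path to a cap of level 0, so both graphs are connected. All twins in level $j$ have degree $d_j=\Delta_j+\Delta_{j+1}$, with the convention $\Delta_0=\Delta_{k+1}=1$. For $\Delta=2$, the maximum degree is at most five.

## 4 Theoretical Analysis

We first bound the cost of evaluating a layer and then the cost of reproducing its expressive power. All proofs are in Appendix A. Throughout, $0<\varepsilon<1$.

**Theorem 1.** *Assume SETH or HC. For every $\varepsilon$ there are constants $k$ and $C$ such that no algorithm, given a connected graph and $h\in\{0,1\}^n$, computes*

$$(\tilde A^k)^{\odot2}h$$

*with entrywise error at most $e^{-C}$ in time $O(e^{2-\varepsilon})$. Under HC one can take $k=O(\varepsilon^{-3})$. The conclusion also holds for graphs of maximum degree five, with $k\le C\log n$ given in the input.*

**Proposition 1.** *For every fixed $k\ge1$, Equation (1) with $m=2$ can be evaluated exactly from $\tilde A$ in $O(e^{2-1/k})$ arithmetic operations.*

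**Remark 1.** Proposition 1 adapts the degree-splitting method of Alon et al. (1997). It shows that $k$ must depend on $\varepsilon$ in Theorem 1. The order cannot be lowered, since first-order layers take linear time. The exponent cannot be raised, since $M$ can be computed in $O(kne)$ operations. The algorithm of [SDE] with reduced dimension $p$ takes time $O(ep+np^2)$. Under either hypothesis, no algorithm with that running time and $p\le e^{1/2-\varepsilon}$ reaches the accuracy of Theorem 1, whatever it uses in place of the SVD.

**Theorem 2.** *Assume SETH or HC. For every $\varepsilon$ there is a constant $C$ such that no $O(n^{2-\varepsilon})$-time algorithm, given two connected $n$-node graphs of maximum degree five and an integer $k\le C\log n$, can tell the following cases apart:*

- ***Equivalent.** GD-WL fails to separate the graphs with each of $d^{AP}$, $d^{EP}$, $d^{SP}$ and $R$.*
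- ***Separated.** GD-WL separates them with each of $d^{AP}_k$, $d^{AP}$, $d^{EP}$, $d^{SP}$ and $R$. So does a network with two layers of the form (1), order two, $k$ hops, degrees as input features, and a readout that sums a function of the node outputs.*

*Without the degree bound, the same holds for time $O(e^{2-\varepsilon})$ and a constant $k=k(\varepsilon)$.*

**Remark 2.** Theorem 2 does not require a model to compute any particular numbers. Suppose that its outputs agree on all graphs that GD-WL with $d^{AP}$ fails to separate. Suppose also that it is at least as expressive as one of the separators in the second case. Comparing its outputs then decides between the two cases, so it cannot be evaluated exactly in time $O(n^{2-\varepsilon})$.

**Theorem 3.** *Assume HC for $b=12$. There is an absolute constant $C$ such that, for every $\varepsilon$, no algorithm computes $(\tilde A^{86})^{\odot4}h$ for all graphs and all $h\in\{0,1\}^n$ with entrywise error at most $e^{-C}$ in time $O(e^{2-\varepsilon})$.*

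**Remark 3.** The saving in Proposition 1 therefore disappears by order four. For these fixed hyperparameters, computing the whole distance matrix has the optimal exponent under HC.

**Theorem 4.** *Assume SETH or HC. For every $\varepsilon$ there are an odd $\ell$ and a constant $C$ such that none of the following can be done in time $O(e^{2-\varepsilon})$:*

- *detecting a cycle of length $\ell$, in directed graphs or in undirected graphs;*
- *deciding whether some return probability $(\tilde A^\ell)_{uu}$ is nonzero;*
- *approximating all eigenvalues of $\tilde A$, with multiplicity, to within $e^{-C}$.*

**Remark 4.** The first statement gives the $k$-Cycle Hypothesis. The second shows that keeping only the diagonal of the distance features does not avoid the barrier. It applies to any multiplicative approximation of the return probabilities.

## 5 Conclusion

SDE-GNN computes its first-order term exactly and approximates the rest. Under SETH, this division is forced in the worst case: as the number of hops grows, accurate evaluation of the second-order term needs nearly quadratic time. The same bound holds for the GD-WL tests used to analyze DE-GNNs. A scalable model must therefore accept coarser accuracy, restrict its hops or its inputs, or separate a different family of graph pairs.

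## A Proofs of Theorems

We establish five lemmas and then deduce the results of Section 4.

**Lemma 1.** *Fix $g\ge2$ and $\eta>0$. For every $N$, one can construct in time $\tilde O(N)$ an even $Q=O(N^{1/2+\eta})$ and maps $c_0,\dots,c_g:[N]\to[Q]$, with $c_g=c_0$, that satisfy (2). Each map $z\mapsto(c_{j-1}(z),c_j(z))$ is injective. In particular, $N\le Q^2$.*

*Proof.* Fix an integer $r\ge2$ with $1/(2r-2)\le\eta$. Let $s$ be the least positive even integer with $s^{2r-2}\ge rN$. Vectors in $[s]^r$ have at most $rs^2$ distinct squared norms, so some sphere about the origin contains at least $s^{r-2}/r$ of them. Identify $[N]$ with $N$ distinct pairs $(x,a)$, where $x\in[s]^r$ and $a$ is one of the vectors on this sphere. Put

$$c_j(x,a)=x+ja\in[gs]^r\qquad(0\le j\le g-1).$$

Then $Q=(gs)^r=O(N^{r/(2r-2)})=O(N^{1/2+\eta})$. Any two of $c_0,\dots,c_{g-1}$ determine $(x,a)$, which gives injectivity.

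Suppose that $z_j=(x_j,a_j)$ satisfy the premise of (2). Let $y_j=c_j(z_j)=c_j(z_{j+1})$ and $y_0=y_g$. Then $y_j-y_{j-1}=a_j$ for $1\le j\le g-1$. The last label gives $y_{g-1}-y_0=(g-1)a_g$. Hence $a_1+\dots+a_{g-1}=(g-1)a_g$. As all $a_j$ have the same norm,

$$\sum_{j<g}\|a_j-a_g\|^2=2(g-1)\|a_g\|^2-2\Big\langle\sum_{j<g}a_j,\,a_g\Big\rangle=0.$$

So the $a_j$ are equal. The premise then forces the $x_j$ to be equal. ∎

**Lemma 2.** *The matrices $B_\tau$ satisfy (3) and can be listed in time $\tilde O(Q^{b+q})$.*

*Proof.* To list $B_\tau$, enumerate the allowed tuples and the unchanged coordinates. There are at most $N^qQ^{b-q}\le Q^{b+q}$ choices. An empty set $S_\tau$ gives the identity matrix.

The trace counts sequences $x^0,\dots,x^\ell=x^0$ with all $B_\tau(x^{\tau-1},x^\tau)=1$. In such a sequence, coordinate $i$ makes $g$ moves and is constant between them. By injectivity, its moves have unique labels $z_{i,1},\dots,z_{i,g}$. Each move ends where the next begins, and the last ends where the first begins. By (2), the labels have a common value $z_i$. Step $\tau$ certifies that $(z_i)_{i\in S_\tau}$ is allowed, so $z$ is a solution.

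Conversely, a solution $z$ gives exactly one sequence with these labels, starting at $(c_0(z_i))_{i\in[b]}$. ∎

**Lemma 3.** *Let $\Delta\ge2$ be a power of two. Let $B_1,\dots,B_t$ be 0/1 matrices of order $W$ with at most $\Delta$ ones per row and column. In time near-linear in the output, one can construct $\{0,\pm1\}$-matrices $Y_1,\dots,Y_{2t}$ of order $2t\Delta W$ with $Y_jY_j^\top=\Delta I$ and the following property. For $x,y\in[W]$, there are exactly $(B_1\cdots B_t)(x,y)$ index sequences $x=x_0,\dots,x_{2t}=y$ with all $Y_j(x_{j-1},x_j)\ne0$, and they use only entries $+1$.*

*Proof.* View each $B_\tau$ as a bipartite graph and subdivide every edge. This gives a graph with levels $0,\dots,2t$ and the same path counts. Between consecutive levels it consists of $W$ disjoint stars, each with at most $\Delta$ leaves and possibly none. Call its vertices *real* indices. We complete every level to $2t\Delta W$ indices by adding *fresh* and *spent* indices. In level 0, all added indices are fresh.

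The rows of $Y_j$ are the indices of level $j-1$, and its columns form level $j$. We arrange them in $2tW$ disjoint blocks of size $\Delta\times\Delta$:

- Each star gets one block. Its real rows are padded with fresh rows, and its real columns are padded with spent columns.
- The spent rows are placed in as few blocks as possible, padded with fresh rows. All columns of these blocks are spent.
- The remaining blocks have only fresh rows and fresh columns.

Let $\beta_j$ count the blocks of the first two kinds, with $\beta_0=0$. Level $j-1$ has at most $\Delta\beta_{j-1}$ spent indices. Thus $\beta_j\le W+\beta_{j-1}\le jW\le2tW$, so there are enough blocks. The fresh rows fill exactly the remaining row positions.

In every block, put the Sylvester–Hadamard matrix $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)^{\otimes\log_2\Delta}$. Its first row and column are all ones. Place the center of each star in the first row or column of its block. Then $Y_jY_j^\top=\Delta I$. The nonzero entries between real indices are exactly the star edges, and they equal $+1$.

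A real index leads only to real or spent indices, and a spent index leads only to spent ones. Hence a sequence with real endpoints is real throughout. Numbering the real indices first in levels $0$ and $2t$ completes the proof. ∎

For the graphs of Section 3.3, a *fiber* is a pair of twins, a single cap or a single leaf. Define orthogonal matrices

$$P_j=\frac{O_1\cdots O_j}{\sqrt{\Delta_1\cdots\Delta_j}},\qquad P_0=I,\qquad P_{ij}=P_i^\top P_j.$$

A superscript $\pm$ indicates the graph.

**Lemma 4.** *Let $X$ be $\tilde A$ or $L$. Let $J$ be the symmetric tridiagonal matrix indexed by $0,\dots,k$ with*

- *$J_{jj}=0$ and $J_{j-1,j}=\sqrt{\Delta_j/(d_{j-1}d_j)}$ if $X=\tilde A$;*
- *$J_{jj}=d_j$ and $J_{j-1,j}=-\sqrt{\Delta_j}$ if $X=L$.*

*Then $X^+$ and $X^-$ have the same spectrum. For every function $f$ applied to the eigenvalues, and all $u=(i,x,s)$ and $v=(j,y,s')$,*

$$f(X^\pm)_{uv}=E+\tfrac12ss'\,f(J)_{ij}\,P^\pm_{ij}(x,y). \tag{6}$$

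*The term $E$ depends only on $X$, $f$ and the two fibers, and is the same in both graphs. If $u$ or $v$ is a cap or leaf, the formula holds without its second term.*

*Proof.* Exchanging all twins is an automorphism of both graphs. So $X^\pm$ preserves the orthogonal spaces of even and odd functions under this exchange. Its action on even functions depends only on the absolute values of the entries of the $O_j$. This action is the same in both graphs, and it contributes $E$.

Odd functions vanish on caps and leaves. Use the orthonormal basis $(\mathbf 1_{(j,x,+1)}-\mathbf 1_{(j,x,-1)})/\sqrt2$. In this basis, the adjacency matrix has block $O_j$ between levels $j-1$ and $j$. Degrees of twins are constant within each level, so block $(i,j)$ of $X$ is $J_{ij}P_{ij}$. The odd part is therefore

$$\Phi^\top(J\otimes I)\Phi,\qquad\Phi=\mathrm{diag}(P_0,\dots,P_k).$$

Since $\Phi$ is orthogonal, both claims follow. ∎

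Let $Z$ be the set of endpoints of two-step walks that start at a leaf. It is the same set in both graphs. It consists of the marked twins in levels $0$ and $k$, together with some caps and leaves. Put

$$\Psi^\pm=\mathbf 1_Z^\top\big((\tilde A^\pm)^k\big)^{\odot2}\mathbf 1_Z,\qquad\gamma=\prod_{j=1}^k(d_{j-1}d_j)^{-1/2}\ge(2\Delta)^{-k}.$$

**Lemma 5.** *We have $\Psi^+-\Psi^-=8\gamma^2\sigma$. The pair $G^+,G^-$ is in the Equivalent case of Theorem 2 if $\sigma=0$, and in the Separated case if $\sigma>0$.*

*Proof.* **The second moment.** Call a pair in $Z\times Z$ *crossing* if it consists of a twin in level 0 and a twin in level $k$. Since $P_{ii}=I$, Equation (6) shows that all other pairs have the same entries $f(X)_{uv}$ in both graphs. For marked indices $x,y$ and $X=\tilde A$, Equation (5) gives

$$(J^k)_{0k}P^\pm_{0k}(x,y)=\gamma\big(M_1(x,y)\pm M_2(x,y)\big). \tag{7}$$

Squaring (6) and summing over $s,s'$ gives $4E^2+\gamma^2(M_1(x,y)\pm M_2(x,y))^2$. Now sum over $x,y$ and both orders of the pair. By (4), the difference between the graphs is $8\gamma^2\sigma$.

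**Equivalence when $\sigma=0$.** We claim that every $P^+_{ij}$ agrees with $P^-_{ij}$ entrywise up to sign. By transposition, it suffices to take $i<j$.

- If $j<k$, the matrices are equal.
- If $j=k$ and $i\ge1$, they differ by row signs, because $I\oplus-I$ commutes with $O_2,\dots,O_{k-1}$.
- If $(i,j)=(0,k)$ and the row or column lies outside the terminal pairs, only one strand contributes to the entry. It therefore changes at most by a sign.
- Every remaining entry is a fixed multiple of $M_1(x,y)+M_2(x,y)$ in one graph and of $M_1(x,y)-M_2(x,y)$ in the other. By (4) and nonnegativity, one of the two terms is zero.

This proves the claim. For $u=(i,x,s)$, let $\pi_u$ exchange the twins $(j,y,\pm1)$ whenever $P^+_{ij}(x,y)\ne P^-_{ij}(x,y)$, and fix all other nodes. For a cap or leaf $u$, let $\pi_u$ be the identity. By (6),

$$f(X^+)_{u,v}=f(X^-)_{u,\pi_u(v)}$$

for both choices of $X$ and all $f$ at once. Also, the spectra agree, and diagonal entries depend only on the fiber. The four distances are determined by these data. In particular, $d^{SP}(u,v)$ is the least $r$ with $(\tilde A^r)_{uv}>0$. Hence $d_{G^+}(u,v)=d_{G^-}(u,\pi_u(v))$ for each of them.

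Twins always have equal colors, and $\pi_u$ preserves fibers. By induction on the round, every node has the same color in both graphs.

For the rest of the proof, let $\sigma>0$.

**Adjacency powers and eigenspace projections.** The distance $d^{AP}_k$ reveals adjacency. Three rounds therefore identify the leaves, their neighbors and $Z$. The next round determines $\Psi$, so the graphs are separated. Both $d^{AP}$ and $d^{EP}$ determine $d^{AP}_k$, so they also separate the graphs.

**The network.** The first layer applies $\tilde A^2$ to the indicator of degree one. Its output is positive exactly on $Z$. The second layer converts this output to $\mathbf 1_Z$ and applies $(2I+\tilde A^k)^{\odot2}$. Both conversions involve finitely many values and can be realized by ReLU MLPs. The result is

$$h_u=\sum_{v\in Z}(\tilde A^k)_{uv}^2+\mathbf 1_Z(u)\big(4+4(\tilde A^k)_{uu}\big).$$

The first sum is at most 1, because $\|\tilde A\|\le1$. Thus

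$$\sum_u\max(h_u-1,0)=\Psi+\sum_{u\in Z}\big(3+4(\tilde A^k)_{uu}\big).$$

The last sum agrees in both graphs, so the readouts differ.

**Shortest paths.** As above, GD-WL with $d^{SP}$ identifies $Z$. It then determines the number of pairs in $Z\times Z$ at distance $k$. Noncrossing pairs have equal distances in both graphs.

Marked nodes $(0,x,s)$ and $(k,y,s')$ are at distance $k$ exactly when some index path from $x$ to $y$ through $O_1,\dots,O_k$ has sign $ss'$. By Lemma 3, strand 1 has $M_1(x,y)$ index paths between these endpoints, all positive. Strand 2 has $M_2(x,y)$, all positive in $G^+$ and all negative in $G^-$.

If both numbers are nonzero, two choices of $(s,s')$ have distance $k$ in $G^+$, and four do in $G^-$. Otherwise the counts agree. The first situation occurs by (4), so the totals differ.

**Resistances.** Suppose that GD-WL with $R$ fails to separate the graphs, and take its joint stable coloring. Let $F$ be the set of caps carrying a leaf. We first show that color determines membership in $F$ and in $Z\setminus F$.

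The row sum $\rho(u)=\sum_vR(u,v)$ is determined by color. Let $L_c$ be $L$ with row and column $c$ removed. For $v,w\ne c$, the standard formula for resistances with $c$ grounded gives

$$R(w,c)+R(c,v)-R(w,v)=2(L_c^{-1})_{wv}\ge0.$$

Equality holds exactly when $v$ and $w$ lie in different components after deleting $c$. Summing over $v\notin\{w,c\}$ shows that $w$ is a leaf attached to $c$ exactly when $R(w,c)=1$ and $\rho(w)-\rho(c)=n-2$. Hence color determines membership in $F$.

Let $\Pi^\pm$ be the node-by-color indicator matrices. Consider the pairs of matrices $(T^+,T^-)$ for which $T^\pm\Pi^\pm=\Pi^\pm\bar T$ with a common $\bar T$. They form a finite-dimensional unital algebra, which contains the inverse of each of its invertible pairs. It contains the resistance matrices by stability. It contains the averaging matrix $\Omega=\mathbf 1\mathbf 1^\top/n$ because the class sizes agree. The identities

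$$L^\dagger=-\tfrac12(I-\Omega)R(I-\Omega),\qquad L=(L^\dagger+\Omega)^{-1}-\Omega$$

show that it contains $(L^+,L^-)$, the pair of Laplacians. So color determines $(L\mathbf 1_F)_u$, and therefore membership in

$$Z\setminus F=\{u\notin F:(L\mathbf 1_F)_u<0\}.$$

It follows that $\sum_{u,v\in Z\setminus F}R(u,v)^2$ agrees in both graphs.

Now apply Lemma 4 with $X=L$. The matrix $J$ is strictly diagonally dominant, hence invertible, and $\kappa=(J^{-1})_{0k}=\prod_j\sqrt{\Delta_j}/\det J\ne0$. For a crossing pair,

$$R(u,v)=E'-ss'\kappa P^\pm_{0k}(x,y),$$

where $E'$ is independent of the signs and of the graph. Noncrossing pairs have equal resistances in both graphs. By (7) and (4), the two sums of squares differ by a positive multiple of $\sigma$. This is a contradiction. ∎

### A.1 Proof of Theorem 1

**Parameters.** Under SETH, take the $q$ given by $\delta=\varepsilon/4$. Under HC, take $q=3$. Set $b=\lceil20q/\varepsilon\rceil$ and $\eta=\varepsilon/20$.

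For a $q$-CNF formula on $\nu$ variables, split the variables into $b$ blocks and put $N=2^{\lceil\nu/b\rceil}$. Let $\phi_S$ consist of the assignments to the blocks in $S$ that satisfy every clause contained in those blocks. For a hypergraph, let $\phi_S$ consist of the triples that form a hyperedge.

In either case, deciding whether $\sigma>0$ in time $O(N^{(1-\varepsilon/4)b})$ contradicts the hypothesis. Since $(1+\varepsilon/10)^2\le1+\varepsilon/4$,

$$Q^{b+2q}=O\big(N^{(1+\varepsilon/4)b/2}\big),\qquad\big(Q^{b+2q}\big)^{2-\varepsilon}=O\big(N^{(1-\varepsilon/4)b}\big). \tag{8}$$

It therefore suffices to decide whether $\sigma>0$ using $\tilde O(Q^{b+2q})$ time and a constant number of calls on graphs with $O(Q^{b+2q})$ edges. A constant number of repetitions controls the error probability.

**A constant number of hops.** Take $t=\lceil\binom bq/2\rceil$ and $W=Q^b$. Let $\Delta$ be the power of two in $[Q^q,2Q^q)$. The graphs $G^\pm$ have $O(\Delta^2W)=O(Q^{b+2q})$ edges and can be built in near-linear time. The number $k=2t+2$ is constant, and it is $O(\varepsilon^{-3})$ under HC.

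Evaluate the layer on both graphs with $h=\mathbf 1_Z$, and sum the outputs over $Z$. This estimates $\Psi^+-\Psi^-$ to within $2ne^{-C}$. By Lemma 5, the true value is zero if $\sigma=0$, and at least $8(2\Delta)^{-2k}\ge8e^{-2k}$ otherwise. For a large enough constant $C$, the estimate decides the instance.

**Bounded degree.** Keep $t$, $W$ and $\Delta$ as above. Subdivide the edges of each $B_\tau$. Replace each resulting star by a binary tree of depth $\log_2\Delta$ with the same leaves, pruning unused branches. After padding with zero rows and columns, each $M_a$ is a product of $t'=2t\log_2\Delta$ matrices of order $\Delta W$. These have 0/1 entries and at most two ones per row and column. Equation (4) is unchanged.

Apply Section 3.3 with parameters $(t',\Delta W,2)$ in place of $(t,W,\Delta)$. The graphs have maximum degree at most five and $O(Q^{b+q}\log^2Q)$ edges, with $k=O(\log n)$. When $\sigma>0$, the gap is at least $8\cdot4^{-2k}=e^{-O(1)}$. The same argument applies. ∎

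### A.2 Proof of Proposition 1

At most $2e^{1-1/k}$ nodes have degree above $e^{1/k}$. Obtain $A_0$ from $\tilde A$ by zeroing their rows and columns, and put $S=\sum_iw_iA_0^i$. There are $O(e\cdot e^{(k-1)/k})$ walks of length at most $k$ in the support of $A_0$. So $S$ can be listed in $O(e^{2-1/k})$ operations.

The matrix $\tilde A-A_0$ is a sum of $O(e^{1-1/k})$ explicit rank-one matrices, and

$$\tilde A^i-A_0^i=\sum_{j<i}A_0^j(\tilde A-A_0)\tilde A^{i-1-j}.$$

Hence $M-S=\sum_{r=1}^pa_rb_r^\top$ with $p=O(e^{1-1/k})$, and these vectors can be computed in $O(ep)$ operations. Since $M^{\odot2}=S^{\odot2}+(M-S)\odot(M+S)$,

$$M^{\odot2}h=S^{\odot2}h+\sum_{r=1}^pa_r\odot\big((M+S)(b_r\odot h)\big).$$

Each product with $M$ or $S$ takes $O(e)$ operations by repeated sparse multiplication. The total, including the first-order term, is $O(e^{2-1/k})$. ∎

### A.3 Proof of Theorem 2

Use the two constructions in Appendix A.1. By Lemma 5, the pair is Equivalent when $\sigma=0$ and Separated when $\sigma>0$. In the bounded-degree construction, $n=\Theta(e)$. An algorithm with the stated running time would therefore contradict the hypothesis by (8). ∎

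### A.4 Proof of Theorem 3

Write 12-clique detection as an instance with $b=12$ and $q=3$. Split the variables into four groups of three. For $a\in[4]$, let $K_a$ consist of the nine variables outside group $a$. Every triple misses a group, so it lies in some $K_a$. Each $K_a$ has 84 triples, and each of its variables lies in 28 of them. Apply Lemma 1 with $g=56$.

**Four strands.** Strand $a$ has 85 levels, each a copy of $[Q]^{K_a}$. Its 84 steps check the triples of $K_a$ as in Section 3.2, with one change. Each variable belongs to three strands. In two of them it moves *forward*, so that its $j$-th move goes from $c_{j-1}(z)$ to $c_j(z)$. In the third it moves *backward*, from $c_{57-j}(z)$ to $c_{56-j}(z)$.

Add two copies $U,V$ of $[Q]^{12}$. Join each $u\in U$ to its restriction in the first level of every strand. Join each $v\in V$ to its restriction in the last level of every strand. Delete isolated nodes. Each inner step has at most $Q^6N^3\le Q^{12}$ edges, so $e=O(Q^{12})$. A walk of length 86 from $U$ to $V$ must pass straight through one strand.

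Suppose that some pair $(u,v)$ is joined by such a walk in all four strands. For each variable, either forward route followed by the reversed backward route satisfies the premise of (2). So all of that variable's labels, in all three strands, are equal. Every triple is checked, and the labels form a solution. Conversely, a solution $z$ joins $u=(c_0(z_i))_i$ to $v=(c_{28}(z_i))_i$ in all four strands.

**Isolating the product.** Let $X_a(u,v)\ge0$ be the contribution of strand $a$ to $(\tilde A^{86})_{uv}$. For $I\subseteq[4]$, form a graph $G_I$ as follows. For each $a\notin I$, replace every edge between strand $a$ and $V$ by two pendant edges, one at each endpoint. The original nodes keep their degrees. Thus

$$(\tilde A_{G_I}^{86})_{uv}=\sum_{a\in I}X_a(u,v)\qquad(u\in U,\ v\in V).$$

Inclusion–exclusion gives

$$\sum_{I\subseteq[4]}(-1)^{4-|I|}\,\mathbf 1_U^\top(\tilde A_{G_I}^{86})^{\odot4}\mathbf 1_V=24\sum_{u\in U,\,v\in V}\ \prod_{a=1}^4X_a(u,v).$$

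The right side is zero if there is no solution. Otherwise it is at least $e^{-344}$, since each nonzero entry of $\tilde A$ is at least $1/e$. Every $G_I$ has between $e$ and $2e$ edges. Hence sixteen evaluations to accuracy $e^{-C}$ decide the instance, for an absolute constant $C$.

An $O(e^{2-\varepsilon})$-time algorithm would then detect 12-cliques in time $O(N^{(6+12\eta)(2-\varepsilon)})$. For small enough $\eta$, this contradicts HC. ∎

### A.5 Proof of Theorem 4

Use $q$, $b$ and $\eta$ from Appendix A.1, and fix an odd $\ell\ge\binom bq$. On $\mathbb Z_\ell\times[Q]^b$, draw an arc from $(\tau-1,x)$ to $(\tau,y)$ whenever $B_\tau(x,y)=1$. Delete isolated nodes. There are $O(Q^{b+q})$ arcs. By (3), a directed $\ell$-cycle exists exactly when $\sigma>0$.

Now forget the directions. Along a closed walk of length $\ell$, the changes $\pm1$ in the first coordinate sum to a multiple of $\ell$. The sum is odd, so it equals $\pm\ell$. The walk is therefore a directed $\ell$-cycle or its reverse. Thus $\sigma>0$ exactly when an undirected $\ell$-cycle exists, and exactly when some $(\tilde A^\ell)_{uu}$ is positive.

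Finally, $\mathrm{tr}\,\tilde A^\ell$ is zero if $\sigma=0$, and at least $e^{-\ell}$ otherwise. Eigenvalue estimates with error $e^{-C}$, clipped to $[-1,1]$, determine this trace to within $n\ell e^{-C}$. This is enough when $C$ is a large constant. All three statements now follow from (8). ∎

## B Limitation

All lower bounds here are conditional and worst-case. They need more hops than the range $k\le5$ used in the experiments of [SDE], and they do not contradict those experiments.

Theorem 1 concerns high accuracy. For $h\ge0$, the entries of $M^{\odot2}h$ are the squared row norms of $M\,\mathrm{diag}(\sqrt h)$. Random projections estimate these to constant relative error in near-linear time.

Theorem 2 does not cover models that separate some GD-WL-equivalent graphs, such as models with random node identifiers. We also leave open whether third-order layers admit time $O(e^{2-\varepsilon_k})$, with $\varepsilon_k>0$, for every fixed $k$.
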